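# Γ-CONVERGENCE OF ELLIPTIC INTERFACE ENERGIES: A NECESSARY AND SUFFICIENT CONDITION ON THE DOMAIN

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amstutz, Gourion and Zabiba approximate the weighted interface energy of a partition by a functional built on a Neumann problem. For general surface tensions satisfying the triangle inequality, they prove Γ-convergence on rectangular boxes of dimension two or three. We determine all bounded open sets $\Omega\subset\mathbb R^d$, $d\ge1$, on which this convergence holds. For positive surface tensions, the functionals Γ-converge to the relaxed interface energy if and only if $H^1(\Omega)$ is dense in $W^{1,1}(\Omega)$. This covers every Lipschitz domain. The triangle inequality is not needed, and the Laplacian may be replaced by any symmetric uniformly elliptic operator in divergence form with bounded measurable coefficients. If $\mathcal H^{d-1}(\partial\Omega)<\infty$, the Γ-limit exists even when density fails, and it then contains an additional term carried by the cracks of $\Omega$.

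## 1. Introduction

Let $\Omega$ be a nonempty bounded open subset of $\mathbb R^d$, $d\ge1$, shared between $N\ge2$ phases. Their local proportions form an element of
$$\mathcal E_N=\Big\{u\in L^\infty(\Omega,[0,1])^N:\ \sum_{i=1}^Nu_i=1\Big\},$$
which we endow with the strong $L^1$ topology. We call $u$ a *partition* if $u_i=\chi_{\Omega_i}$ for all $i$, and a *Caccioppoli partition* if moreover $u_i\in BV(\Omega)$. Let $E^{1/2}$ be the set of points of $\mathbb R^d$ at which $E$ has density $1/2$, and put $\Gamma_{ij}=\Omega_i^{1/2}\cap\Omega_j^{1/2}$ for $i\neq j$. The interface energy of a Caccioppoli partition is
$$\frac12\sum_{i<j}\alpha_{ij}\,\mathcal H^{d-1}(\Gamma_{ij}\cap\Omega).\tag{1.1}$$
The surface tensions satisfy $\alpha_{ij}=\alpha_{ji}\ge0$ and $\alpha_{ii}=0$. We call them *positive* if $\alpha_{ij}>0$ for $i\ne j$. Relaxing (1.1) amounts [5] to replacing them by the shortest path distances
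$$\bar\alpha_{ij}=\min\Big\{\sum_{s=1}^{n}\alpha_{k_{s-1}k_s}:\ n\ge1,\ k_0=i,\ k_n=j\Big\}.\tag{1.2}$$
Under the triangle inequality, $\bar\alpha=\alpha$.

Building on [10, 11], Amstutz, Gourion and Zabiba [9] approximate (1.1) by
$$\mathcal I_\varepsilon(u)=\frac1\varepsilon\sum_{i<j}\alpha_{ij}\langle L_\varepsilon u_i,u_j\rangle,\tag{1.3}$$
where $\langle\cdot,\cdot\rangle$ is the scalar product of $L^2(\Omega)$ and $L_\varepsilon=(I-\varepsilon^2\Delta)^{-1}$ with Neumann boundary conditions. They prove Γ-convergence for $d\in\{2,3\}$ in two situations. In the first, $\Omega$ is Lipschitz and $\alpha$ belongs to the cut cone [9, Theorem 5.8]. In the second, $\alpha$ satisfies the triangle inequality and $\Omega$ is a product of intervals [9, Theorem 5.11]. Five phases with general tensions in a disc fall under neither statement.

The box is needed there to write $L_\varepsilon$ as a convolution and to use the approximate monotonicity that Esedoglu and Otto [15] found for thresholding energies on the torus. Laux and Lelmi [22] treat the heat semigroup on closed smooth weighted manifolds, by means of heat kernel expansions. On Lipschitz domains, Gabard and Millot [18] obtain the relaxed tensions (1.2) from fractional energies, and Alicandro, Fusco and Leone [3] prove an integral representation of subsequential limits for kernels comparable to radial ones. The elliptic approximation of the perimeter has been extended to anisotropic perimeters in [8] and to other boundary conditions in [23]. To our knowledge, the Γ-limit of (1.3) for general tensions has not been identified beyond boxes.

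Our main result, Theorem 6.1, states that for positive tensions $\mathcal I_\varepsilon$ Γ-converges to the energy (1.1) with coefficients $\bar\alpha$ **if and only if**
$$H^1(\Omega)\ \text{is dense in}\ W^{1,1}(\Omega).\tag{D}$$
There is no restriction on $d$ or $N$. The theorem also holds for $\operatorname{div}(A\nabla\,\cdot)$ in place of $\Delta$, with $A$ symmetric, bounded, measurable and uniformly elliptic; interfaces are then measured by the perimeter associated with $A$. Condition (D) is known for the following bounded sets:

- domains with the segment property, in particular Lipschitz domains [1, Theorem 3.22];
- planar open sets whose complement has countably many connected components [19];
- domains that are Gromov hyperbolic for the quasihyperbolic metric [21].

For positive tensions we also identify the limit when $\mathcal H^{d-1}(\partial\Omega)<\infty$, without assuming (D) (Theorem 6.2). Under (D) we treat vanishing tensions (Theorem 6.3) and, for positive tensions and $d\ge2$, prescribed volumes (Corollary 7.2).

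No pointwise information on the kernel of $L_\varepsilon$ is used. For the lower bound we localize the two-phase variational formula of [11] and use a different family of cuts on each interface, so that no global decomposition of $\alpha$ into cuts is required. For the upper bound, the constant recovery sequence of [9] is no longer available. We replace it by partitions obtained from $H^1$ functions by random thresholding.

Section 2 introduces the relevant perimeters, and section 3 contains the two-phase estimates. The lower and upper bounds are proved in sections 4 and 5 and combined in section 6. Section 7 concerns volume constraints and minimizers. A lemma on condition (D) is placed in the appendix.

## 2. Preliminary: two relaxed perimeters

Throughout, $A$ is a measurable field of symmetric matrices on $\Omega$ such that $|\xi|_A:=(A(x)\xi\cdot\xi)^{1/2}$ satisfies
$$\lambda|\xi|\le|\xi|_A\le\Lambda|\xi|,\qquad 0<\lambda\le\Lambda<\infty.$$
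The setting of [9] is $A=I$. A *cutoff* is a function $\varphi\in C^\infty(\mathbb R^d,[0,1])$. Inequalities between finite measures on $\overline\Omega$ can be tested against cutoffs. Limits as $\varepsilon\to0$ are taken along an arbitrary sequence.

2.1. **Perimeter measures.** For $p\in\{1,2\}$ let $W_p=\{w\in W^{1,p}(\Omega):0\le w\le1\}$. For measurable $E\subset\Omega$ set
$$P_p(E)=\inf\Big\{\liminf_{n\to\infty}\int_\Omega|\nabla w_n|_A\,dx:\ w_n\in W_p,\ w_n\to\chi_E\text{ in }L^1(\Omega)\Big\}.$$
Relaxations such as $P_1$ are studied in [4]. If $P_p(E)<\infty$, a diagonal argument gives a competing sequence whose integrals converge to $P_p(E)$. We call such a sequence *optimal*.

**Lemma 2.1.** *If $P_p(E)<\infty$, there is a measure $\mu^p_E$ on $\overline\Omega$, of mass $P_p(E)$, which is the weak-$*$ limit of $|\nabla w_n|_Adx$ for every optimal sequence. For every cutoff $\varphi$ and all $z_n\in W_p$ converging to $\chi_E$ in $L^1(\Omega)$,*
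$$\liminf_{n\to\infty}\int_\Omega\varphi|\nabla z_n|_A\,dx\ge\int\varphi\,d\mu_E^p.\tag{2.1}$$
*The sets with finite $P_p$ are stable under complements and finite unions, and*
$$\mu^p_{\Omega\setminus E}=\mu^p_E,\qquad\mu^p_{E\cup F}\le\mu^p_E+\mu^p_F.\tag{2.2}$$

*Proof.* Take an optimal sequence such that $|\nabla w_n|_Adx$ converges weakly-$*$ on $\overline\Omega$, and call the limit $\mu_E^p$. The functions $\varphi z_n+(1-\varphi)w_n$ compete for $P_p(E)$, and $(z_n-w_n)\nabla\varphi\to0$ in $L^1$. Hence
$$\mu_E^p(\overline\Omega)\le\liminf_{n\to\infty}\int_\Omega\varphi|\nabla z_n|_A\,dx+\int(1-\varphi)\,d\mu^p_E,$$
which is (2.1). Any limit measure of another optimal sequence therefore dominates $\mu_E^p$. It has the same mass, so the two coincide. For (2.2), apply (2.1) to $1-w_n$ and to the maximum of two optimal sequences. □

From now on we write $\sigma_E=\mu_E^1$ and $\mu_E=\mu_E^2$.

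**Lemma 2.2.**

(a) *$P_1(E)<\infty$ if and only if $\chi_E\in BV(\Omega)$. In this case $\sigma_E(\partial\Omega)=0$ and $\lambda|D\chi_E|\le\sigma_E\le\Lambda|D\chi_E|$ in $\Omega$.*

(b) *If $P_2(E)<\infty$, then $P_1(E)<\infty$ and $\mu_E=\sigma_E$ in $\Omega$. Thus $P_2(E)=P_1(E)+\mu_E(\partial\Omega)$.*

(c) *If $E$ has finite perimeter in $\mathbb R^d$, then $P_2(E)<\infty$ and $\mu_E\le\Lambda\,\mathcal H^{d-1}\llcorner E^{1/2}$.*

*Proof.* (a) The direct implication and the lower bound follow from the lower semicontinuity of the total variation. If $\chi_E\in BV(\Omega)$, then [7, Theorem 3.9] and a truncation give $z_n\in W_1$ converging strictly to $\chi_E$. Then $\int_\Omega\varphi|\nabla z_n|dx\to\int_\Omega\varphi\,d|D\chi_E|$ for every cutoff, and (2.1) gives the remaining assertions.

(b) Since $W_2\subset W_1$, we have $P_1\le P_2$, and (2.1) gives $\sigma_E\le\mu_E$. Let $(w_n)$ be optimal for $P_1(E)$. Extend $w_n$ by zero and mollify it, so that the result $z_n\in W_2$ is within $1/n$ of $w_n$ both in $L^1(\Omega)$ and in $W^{1,1}(\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)>1/n\})$. Applying (2.1) with $p=2$ and $\varphi$ compactly supported in $\Omega$ gives $\mu_E\le\sigma_E$ in $\Omega$.

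(c) Use the mollifications of $\chi_E$ in the definition of $P_2$ and in (2.1). □

2.2. **Interfaces.** We use the following structure theorem [7, Theorems 3.59, 3.61 and 4.17]. If $E$ has finite perimeter in an open set $U$, then $|D\chi_E|=\mathcal H^{d-1}\llcorner E^{1/2}$ in $U$. If finitely many such sets partition $U$, then at $\mathcal H^{d-1}$-almost every point of $U$ either one of them has density $1$, or exactly two have density $1/2$.

Define
$$\bar{\mathcal I}(u)=\begin{cases}\displaystyle\frac12\sum_{i<j}\bar\alpha_{ij}\,\sigma_{\Omega_i}(\Gamma_{ij})&\text{if $u$ is a Caccioppoli partition,}\\+\infty&\text{otherwise.}\end{cases}\tag{2.3}$$
For $A=I$, Lemma 2.2(a) gives $\sigma_{\Omega_i}(\Gamma_{ij})=\mathcal H^{d-1}(\Gamma_{ij}\cap\Omega)$, so (2.3) is (1.1) with coefficients $\bar\alpha$. For continuous $A$, Reshetnyak's theorems [7, Theorems 2.38 and 2.39] give $\sigma_{\Omega_i}(\Gamma_{ij})=\int_{\Gamma_{ij}\cap\Omega}|\nu|_A\,d\mathcal H^{d-1}$, where $\nu$ is the unit normal.

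The next definition allows interfaces to meet $\partial\Omega$.

**Definition 2.3.** Let $u$ be a partition with $P_2(\Omega_k)<\infty$ for all $k$. A family $B=(B_{ij})_{i<j}$ of pairwise disjoint Borel subsets of $\overline\Omega$ is *admissible* if $\mu_{\Omega_k}(B_{ij})=0$ whenever $k\notin\{i,j\}$. It is *complete* if, in addition, every $\mu_{\Omega_k}$ is concentrated on $\bigcup_{i<j}B_{ij}$. We set
$$\mathcal K(u,B)=\frac12\sum_{i<j}\bar\alpha_{ij}\,\mu_{\Omega_i}(B_{ij}).$$

By Lemma 2.2 and the structure theorem, the family $B=(\Gamma_{ij}\cap\Omega)$ is always admissible, and for it $\mathcal K(u,B)=\bar{\mathcal I}(u)$. It is complete when $P_2(\Omega_k)=P_1(\Omega_k)$ for all $k$.

For $S\subset\{1,\dots,N\}$ write $\Omega_S=\bigcup_{k\in S}\Omega_k$ and $u_S=\sum_{k\in S}u_k$.

**Lemma 2.4.** *Let $B$ be admissible. If $S$ contains exactly one of $i,j$, then $\mu_{\Omega_S}=\mu_{\Omega_i}$ as measures on $B_{ij}$.*

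*Proof.* After taking complements we may assume that $i\in S$ and $j\notin S$. On $B_{ij}$, (2.2) gives $\mu_{\Omega_S}\le\sum_{k\in S}\mu_{\Omega_k}=\mu_{\Omega_i}$. The reverse inequality follows in the same way from $\Omega\setminus\Omega_i=(\Omega\setminus\Omega_S)\cup\Omega_{S\setminus\{i\}}$. □

## 3. Local estimates for two phases

For $f\in L^2(\Omega)$ let $v=L_\varepsilon f\in H^1(\Omega)$ be the solution of
$$\int_\Omega\big(\varepsilon^2A\nabla v\cdot\nabla z+vz\big)dx=\int_\Omega fz\,dx\qquad\forall z\in H^1(\Omega).\tag{3.1}$$
From now on (1.3) refers to this operator. It is a self-adjoint contraction of $L^2(\Omega)$ with $L_\varepsilon1=1$. Testing with the negative part of $v$ shows that it preserves nonnegativity. Hence there is a symmetric nonnegative measure $\pi_\varepsilon$ on $\Omega\times\Omega$ such that
$$\langle f,L_\varepsilon g\rangle=\iint f(x)g(y)\,d\pi_\varepsilon\qquad\forall f,g\in L^2(\Omega),$$
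see [17, Lemma 1.4.1]. Both its marginals are the Lebesgue measure on $\Omega$.

For $f\in L^\infty(\Omega,[0,1])$, $v=L_\varepsilon f\in W_2$ and $z\in W_2$, set
$$e_\varepsilon(f)=\frac{f(1-v)+(1-f)v}{2\varepsilon},\qquad F_\varepsilon(f)=\int_\Omega e_\varepsilon(f)\,dx=\frac1\varepsilon\langle L_\varepsilon f,1-f\rangle,$$
$$m_\varepsilon(f,z)=\varepsilon|\nabla z|_A^2+\frac{f(1-z)^2+(1-f)z^2}{\varepsilon}.$$
For $\varphi=1$ and $A=I$, the next lemma is the variational formula of [11].

**Lemma 3.1.** *For every cutoff $\varphi$ and every $z\in W_2$,*
$$\int_\Omega\varphi\,m_\varepsilon(f,v)\,dx-R\le\int_\Omega\varphi\,e_\varepsilon(f)\,dx\le\int_\Omega\varphi\,m_\varepsilon(f,z)\,dx+R,$$
*where $R=3\Lambda\|\nabla\varphi\|_{L^2(\Omega)}\sqrt{\varepsilon F_\varepsilon(f)}$.*

*Proof.* Testing (3.1) with $\varphi(2v-1)$ gives
$$\int_\Omega\varphi\,e_\varepsilon(f)\,dx=\int_\Omega\varphi\,m_\varepsilon(f,v)\,dx+\frac\varepsilon2\int_\Omega(2v-1)A\nabla v\cdot\nabla\varphi\,dx.\tag{3.2}$$
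With $\varphi=1$ we obtain $\varepsilon\int_\Omega|\nabla v|_A^2dx\le F_\varepsilon(f)$. Therefore $\varepsilon\int_\Omega|A\nabla v\cdot\nabla\varphi|\,dx\le R/3$, and the last term in (3.2) is at most $R/6$ in absolute value.

Next, use the convexity of $m_\varepsilon(f,\cdot)$ and test (3.1) with $\varphi(z-v)$:
$$\begin{aligned}\int_\Omega\varphi\big(m_\varepsilon(f,z)-m_\varepsilon(f,v)\big)dx&\ge2\int_\Omega\varphi\Big(\varepsilon A\nabla v\cdot\nabla(z-v)+\frac{(v-f)(z-v)}\varepsilon\Big)dx\\&=-2\varepsilon\int_\Omega(z-v)A\nabla v\cdot\nabla\varphi\,dx\ \ge\ -\frac{2R}3.\end{aligned}$$
Both inequalities follow. □

The argument of Modica and Mortola [24] now applies locally, up to the boundary.

**Lemma 3.2.** *Let $f^\varepsilon\in L^\infty(\Omega,[0,1])$ satisfy $\sup_\varepsilon F_\varepsilon(f^\varepsilon)<\infty$. Then $(f^\varepsilon)$ has a subsequence converging in $L^1(\Omega)$. Along any such subsequence, the limit is a function $\chi_E$ with $P_2(E)<\infty$, and for every cutoff $\varphi$*
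$$\liminf_{\varepsilon\to0}\int_\Omega\varphi\,e_\varepsilon(f^\varepsilon)\,dx\ge\frac12\int\varphi\,d\mu_E.$$

*Proof.* Let $v^\varepsilon=L_\varepsilon f^\varepsilon$, $\Phi(t)=4\int_0^t\min(s,1-s)\,ds$ and $z^\varepsilon=\Phi(v^\varepsilon)\in W_2$. Then
$$m_\varepsilon(f^\varepsilon,v^\varepsilon)\ge2\min(v^\varepsilon,1-v^\varepsilon)|\nabla v^\varepsilon|_A=\tfrac12|\nabla z^\varepsilon|_A.\tag{3.3}$$
Thus $(z^\varepsilon)$ is bounded in $W^{1,1}(\Omega)\cap L^\infty(\Omega)$. By Rellich's theorem on balls and dominated convergence, it is relatively compact in $L^1(\Omega)$. Moreover,
$$|f^\varepsilon-v^\varepsilon|\le2\varepsilon e_\varepsilon(f^\varepsilon),\qquad|z^\varepsilon-v^\varepsilon|\le\min(v^\varepsilon,1-v^\varepsilon)\le2\varepsilon e_\varepsilon(f^\varepsilon).$$
So the three sequences have the same limit points, and these are characteristic functions. We conclude by Lemma 3.1, (3.3) and (2.1). □

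We also need an upper estimate of Bourgain–Brezis–Mironescu type [13]. Write $[w]$ for the function $(x,y)\mapsto|w(x)-w(y)|$.

**Lemma 3.3.** *For every $w\in W_2$ and every cutoff $\varphi$,*
$$\iint[w]^2\,d\pi_\varepsilon\le2\varepsilon^2\int_\Omega|\nabla w|_A^2\,dx,\tag{3.4}$$
$$\limsup_{\varepsilon\to0}\frac1\varepsilon\iint\varphi(x)[w]\,d\pi_\varepsilon\le\int_\Omega\varphi|\nabla w|_A\,dx.\tag{3.5}$$

*Proof.* The left-hand side of (3.4) equals $2\varepsilon F_\varepsilon(w)-2\int_\Omega w(1-w)dx$. So (3.4) is Lemma 3.1 with $\varphi=1$ and $f=z=w$.

For (3.5), let $f_t=\chi_{\{w>t\}}$. Since $\int_0^1[f_t]\,dt=[w]$,
$$\frac1{2\varepsilon}\iint\varphi(x)[w]\,d\pi_\varepsilon=\int_0^1\!\!\int_\Omega\varphi\,e_\varepsilon(f_t)\,dx\,dt.\tag{3.6}$$
Taking $\varphi=1$ and using (3.4), we see that $\int_0^1\sqrt{\varepsilon F_\varepsilon(f_t)}\,dt\to0$.

Fix $\rho=\delta+g$, with $\delta>0$ and $0\le g\in C_c^\infty(\Omega)$. Define
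$$\gamma(s)=\frac12\int_{-\infty}^se^{-|r|}dr,\qquad z_t=\gamma\Big(\frac{w-t}{\varepsilon\rho}\Big)\in W_2.$$
With $s=(w-t)/(\varepsilon\rho)$ we have $|z_t-f_t|=\gamma'(s)=\frac12e^{-|s|}$, whence
$$m_\varepsilon(f_t,z_t)=\frac{e^{-2|s|}}{4\varepsilon}\Big(\frac{|\nabla w-\varepsilon s\nabla\rho|_A^2}{\rho^2}+1\Big).$$
Integrate in $t$ at fixed $x$, enlarging the range to $\mathbb R$. The term that is odd in $s$ cancels, and
$$\int_0^1m_\varepsilon(f_t,z_t)\,dt\le\frac14\Big(\frac{|\nabla w|_A^2}\rho+\rho+\frac{\varepsilon^2|\nabla\rho|_A^2}{2\rho}\Big).$$
By (3.6) and Lemma 3.1, the left-hand side of (3.5) is at most
$$\frac12\int_\Omega\varphi\Big(\frac{|\nabla w|_A^2}\rho+\rho\Big)dx.$$
Let $g\to|\nabla w|_A$ in $L^1$ and almost everywhere. The first term is dominated by $|\nabla w|_A^2/\delta\in L^1(\Omega)$, so the limit is at most $\int_\Omega\varphi(|\nabla w|_A+\delta/2)dx$. Finally let $\delta\to0$. □

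## 4. Equicoercivity and lower bound

We reduce to two phases through the distance functions $k\mapsto\bar\alpha_{ik}$. Baldo [12] used distances to the wells in the same way for vector-valued phase fields.

**Proposition 4.1.** *Let the tensions be positive, and let $u^\varepsilon\in\mathcal E_N$ satisfy $\sup_\varepsilon\mathcal I_\varepsilon(u^\varepsilon)<\infty$. Then $(u^\varepsilon)$ has a convergent subsequence. If $u^\varepsilon\to u$, then $u$ is a partition with $P_2(\Omega_k)<\infty$ for all $k$, and*
$$\liminf_{\varepsilon\to0}\mathcal I_\varepsilon(u^\varepsilon)\ge\mathcal K(u,B)$$
*for every admissible family $B$. In particular, $\liminf_{\varepsilon\to0}\mathcal I_\varepsilon(u^\varepsilon)\ge\bar{\mathcal I}(u)$.*

*Proof.* We have $\mathcal I_\varepsilon(u^\varepsilon)=\int_\Omega\theta_\varepsilon\,dx$, where
$$\theta_\varepsilon=\frac1{2\varepsilon}\sum_{k,l}\alpha_{kl}\,u_k^\varepsilon L_\varepsilon u_l^\varepsilon,\qquad\text{while}\qquad e_\varepsilon(u_S^\varepsilon)=\frac1{2\varepsilon}\sum_{k,l}|\chi_S(k)-\chi_S(l)|\,u_k^\varepsilon L_\varepsilon u_l^\varepsilon.$$
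All terms are nonnegative, so $F_\varepsilon(u_S^\varepsilon)\le\mathcal I_\varepsilon(u^\varepsilon)/\min_{k\ne l}\alpha_{kl}$ for every $S$. Lemma 3.2 gives the compactness and the stated properties of $u$.

Pass to a subsequence that realizes the lower limit and along which $\theta_\varepsilon dx$ converges weakly-$*$ to a measure $\theta$ on $\overline\Omega$. Fix $i<j$. For $0\le t<\bar\alpha_{ij}$, the set $S_t=\{k:\bar\alpha_{ik}\le t\}$ contains $i$ but not $j$. For all $k,l$,
$$\alpha_{kl}\ge|\bar\alpha_{ik}-\bar\alpha_{il}|\ge\int_0^{\bar\alpha_{ij}}|\chi_{S_t}(k)-\chi_{S_t}(l)|\,dt.$$
Hence $\theta_\varepsilon\ge\int_0^{\bar\alpha_{ij}}e_\varepsilon(u^\varepsilon_{S_t})\,dt$. This integral is a finite sum, and Lemma 3.2 yields
$$\theta\ge\frac12\int_0^{\bar\alpha_{ij}}\mu_{\Omega_{S_t}}\,dt.$$
By Lemma 2.4, $\theta(B_{ij})\ge\frac12\bar\alpha_{ij}\mu_{\Omega_i}(B_{ij})$. The sets $B_{ij}$ are disjoint, so summing gives $\theta(\overline\Omega)\ge\mathcal K(u,B)$. □

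## 5. Recovery sequences

Constant sequences are not optimal in general, even for two phases. Take $\Omega=(-1,1)$ and $E=(-1,0)$, with $A=a^2$ on $E$ and $A=b^2$ elsewhere, where $0<a<b$. Solving (3.1) gives $F_\varepsilon(\chi_E)\to ab/(a+b)$, which exceeds $\frac12P_1(E)=a/2$.

The construction below is related to the coarea gluing arguments of [6, 18] and to threshold rounding for multiway cuts [14]. The tensions need not be positive in this section.

**Proposition 5.1.** *Let $u$ be a partition that has a complete family $B$. Then there are partitions $u^\varepsilon\to u$ with*
$$\limsup_{\varepsilon\to0}\mathcal I_\varepsilon(u^\varepsilon)\le\mathcal K(u,B).$$

*Proof.* We identify a partition with its label map $\ell:\Omega\to\{1,\dots,N\}$. Writing $\alpha(k,l)=\alpha_{kl}$, its energy is
$$\frac1{2\varepsilon}\iint\alpha(\ell(x),\ell(y))\,d\pi_\varepsilon.\tag{5.1}$$
Let $\ell^0$ be the label map of $u$, and let $\alpha^*=\max_{k,l}\alpha_{kl}$. By a diagonal argument it suffices to prove that, for every $T>0$,
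$$h(T):=\limsup_{\varepsilon\to0}\ \inf_{u'\text{ partition}}\big\{\mathcal I_\varepsilon(u')+T\|u'-u\|_{L^1}\big\}\le\mathcal K(u,B).\tag{5.2}$$

*Step 1: data of the construction.* Number the pairs $i<j$ by $c=1,\dots,M$, and put $\mu=\sum_k\mu_{\Omega_k}$. Fix $\delta>0$ and $0<\eta<1/(2N)$. By completeness there are compact sets $K_c\subset B_c$ with $\mu(\overline\Omega\setminus\bigcup_cK_c)\le\delta$. They are disjoint, so there are cutoffs $\varphi_c$ with $\sum_c\varphi_c=1$ and $\varphi_c=1$ on $K_c$. Then
$$\int|\varphi_c-\chi_{B_c}|\,d\mu\le\delta.\tag{5.3}$$

Fix also $w_1,\dots,w_N\in W_2$. Let $t$ and $\tau$ be independent random variables, uniform on $(0,1-N\eta)$ and on $(0,1)$ respectively. The thresholds $t+s\eta$, $s=0,\dots,N-1$, lie in $(0,1)$. We say that a threshold *separates* two numbers $a,b$ if exactly one of them exceeds it. For each threshold this has probability at most $|a-b|/(1-N\eta)\le2|a-b|$.

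*Step 2: one label map for each pair.* For $c=(i,j)$, choose distinct labels $j=k_0,k_1,\dots,k_n=i$ with $\sum_s\alpha_{k_{s-1}k_s}=\bar\alpha_{ij}$. Note that $n\le N-1$. Define $\ell_c(x)$ by two rules.

1. If $w_k(x)>t$ for some $k\notin\{i,j\}$, then $\ell_c(x)$ is the smallest such $k$.
2. Otherwise $\ell_c(x)=k_r$, where $r$ is the number of $s\in\{1,\dots,n\}$ with $w_i(x)>t+s\eta$.

Consider two points $x,y$. Suppose that $|w_i(x)-w_i(y)|<\eta$, and that $t$ separates $w_k(x),w_k(y)$ for no $k\notin\{i,j\}$. Then either both points receive the same label from rule 1, or both fall under rule 2. In the latter case at most one threshold $t+s\eta$, $1\le s\le n$, separates $w_i(x),w_i(y)$. The cost $\alpha(\ell_c(x),\ell_c(y))$ is $\alpha_{k_{s-1}k_s}$ if there is one, and zero otherwise. Bounding the cost by $\alpha^*$ in all remaining cases, we obtain
$$\mathbb E\,\alpha(\ell_c(x),\ell_c(y))\le\frac{\bar\alpha_{ij}}{1-N\eta}[w_i]+2\alpha^*\sum_{k\ne i,j}[w_k]+\frac{\alpha^*}{\eta^2}[w_i]^2.\tag{5.4}$$

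If no threshold separates $w_k(y),u_k(y)$ for any $k$, the rules give $\ell_c(y)=\ell^0(y)$ for all $c$. Therefore
$$q(y):=\mathbb P\big(\ell_c(y)\ne\ell^0(y)\text{ for some }c\big)\le2N\sum_k|w_k(y)-u_k(y)|.\tag{5.5}$$

*Step 3: gluing.* Put
$$\psi_c=\varphi_1+\dots+\varphi_c,\qquad c(x)=\min\{c:\psi_c(x)>\tau\},\qquad\ell(x)=\ell_{c(x)}(x).$$
Then $\mathbb P(c(x)=c)=\varphi_c(x)$ and $\mathbb P(c(x)\ne c(y))\le\sum_c[\psi_c]$. We have $\ell(y)=\ell_{c(x)}(y)$ unless both $c(x)\ne c(y)$ and the event in (5.5) occur. By independence of $t$ and $\tau$,
$$\mathbb E\,\alpha(\ell(x),\ell(y))\le\sum_c\varphi_c(x)\,\mathbb E\,\alpha(\ell_c(x),\ell_c(y))+\alpha^*q(y)\sum_c[\psi_c].\tag{5.6}$$
Since $0\le q\le1$, the Cauchy–Schwarz inequality and (3.4) give
$$\frac1{2\varepsilon}\iint q(y)[\psi_c]\,d\pi_\varepsilon\le\Lambda\|\nabla\psi_c\|_{L^2(\Omega)}\|q\|_{L^1}^{1/2}.\tag{5.7}$$
Moreover, the partition $u'$ defined by $\ell$ satisfies $\mathbb E\|u'-u\|_{L^1}\le2\|q\|_{L^1}$.

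*Step 4: passage to the limit.* The infimum in (5.2) is at most the expected value for this random partition. Insert (5.4) and (5.6) into (5.1). By (3.4), the term containing $[w_i]^2$ contributes $O(\varepsilon)$. Using (3.5) and (5.7) for the other terms, we find
$$h(T)\le\sum_{c=(i,j)}\int_\Omega\varphi_c\Big(\frac{\bar\alpha_{ij}|\nabla w_i|_A}{2(1-N\eta)}+\alpha^*\sum_{k\ne i,j}|\nabla w_k|_A\Big)dx+C\|q\|_{L^1}^{1/2}+2T\|q\|_{L^1},$$
where $C$ does not depend on the functions $w_k$.

Let each $w_k$ run through an optimal sequence for $P_2(\Omega_k)$. Then $\|q\|_{L^1}\to0$ by (5.5), and Lemma 2.1 gives
$$h(T)\le\sum_{c=(i,j)}\Big(\frac{\bar\alpha_{ij}}{2(1-N\eta)}\int\varphi_c\,d\mu_{\Omega_i}+\alpha^*\sum_{k\ne i,j}\int\varphi_c\,d\mu_{\Omega_k}\Big).$$
By (5.3) and admissibility, the right-hand side tends to $\mathcal K(u,B)$ as $\delta,\eta\to0$. This proves (5.2). □

## 6. Γ-convergence

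6.1. **Characterization of the domains.** We can now prove the main result.

**Theorem 6.1.** *Let $\Omega\subset\mathbb R^d$ be bounded and open, with $d\ge1$. Let $A$ be as in section 2, let $N\ge2$, and let the tensions be positive. The following are equivalent.*

(i) *$\mathcal I_\varepsilon$ Γ-converges to $\bar{\mathcal I}$ in $\mathcal E_N$ for the strong $L^1$ topology.*

(ii) *$H^1(\Omega)$ is dense in $W^{1,1}(\Omega)$.*

*When these hold, recovery sequences can be chosen among partitions.*

*Proof.* By Lemma 9.1, (ii) is equivalent to the equality $P_2(E)=P_1(E)$ for all $E$ with $\chi_E\in BV(\Omega)$.

Assume this equality. Then $(\Gamma_{ij}\cap\Omega)$ is a complete family for every Caccioppoli partition. Propositions 4.1 and 5.1 give (i) and the last assertion.

Assume (i), and let $\chi_E\in BV(\Omega)$. The partition $u=(\chi_E,1-\chi_E,0,\dots,0)$ satisfies $\bar{\mathcal I}(u)=\frac12\bar\alpha_{12}P_1(E)<\infty$. Proposition 4.1, applied to a recovery sequence, shows first that $P_2(E)<\infty$. The family consisting of $B_{12}=\overline\Omega$ and empty sets is then admissible, so the same proposition gives
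$$\tfrac12\bar\alpha_{12}P_2(E)\le\tfrac12\bar\alpha_{12}P_1(E).$$
As $\bar\alpha_{12}>0$ and $P_1\le P_2$, we conclude that $P_2(E)=P_1(E)$. □

In particular, the validity of (i) does not depend on $N$, on the positive tensions, or on $A$.

6.2. **Boundaries of finite measure.** Without (D), interfaces lying in $\partial\Omega$ may have a cost. Note that $\Omega$ has density one at every point of $\Gamma_{ij}\cap\partial\Omega$, so only cracks are involved.

**Theorem 6.2.** *Assume that $\mathcal H^{d-1}(\partial\Omega)<\infty$. There is a Borel function $\kappa:\partial\Omega\to[0,\Lambda]$, depending only on $\Omega$ and $A$, with the following property. For all $N\ge2$ and all positive tensions, $\mathcal I_\varepsilon$ Γ-converges to the functional equal to*
$$\bar{\mathcal I}(u)+\frac12\sum_{i<j}\bar\alpha_{ij}\int_{\Gamma_{ij}\cap\partial\Omega}\kappa\,d\mathcal H^{d-1}$$
*on Caccioppoli partitions, and to $+\infty$ elsewhere.*

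*Proof.* *Step 1: existence of the limit.* Let $u$ be a Caccioppoli partition and put $\Omega_0=\mathbb R^d\setminus\Omega$. The essential boundaries of $\Omega_0,\dots,\Omega_N$ in $\mathbb R^d$ have finite $\mathcal H^{d-1}$ measure. By Federer's criterion [16, 4.5.11], these sets have finite perimeter in $\mathbb R^d$.

Let $i\ge1$. Lemma 2.2(c) and the structure theorem show that $P_2(\Omega_i)<\infty$ and that $\mu_{\Omega_i}$ is concentrated on $\bigcup_{j\ge0,\,j\ne i}\Gamma_{ij}$. On $\Gamma_{i0}$ the set $\Omega\setminus\Omega_i$ has density zero. Hence $\mu_{\Omega_i}(\Gamma_{i0})=\mu_{\Omega\setminus\Omega_i}(\Gamma_{i0})=0$, again by Lemma 2.2(c). The family $(\Gamma_{ij})_{1\le i<j\le N}$ is therefore complete. By Propositions 4.1 and 5.1 and Lemma 2.2(b), the Γ-limit exists, is finite only on Caccioppoli partitions, and equals there
$$\bar{\mathcal I}(u)+\frac12\sum_{i<j}\bar\alpha_{ij}\,\mu_{\Omega_i}(\Gamma_{ij}\cap\partial\Omega).$$

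*Step 2: construction of $\kappa$.* For $\chi_E\in BV(\Omega)$, let $\kappa_E\le\Lambda$ be the density of $\mu_E\llcorner\partial\Omega$ with respect to $\mathcal H^{d-1}\llcorner\partial\Omega$. By Step 1 it vanishes almost everywhere outside
$$J_E=E^{1/2}\cap(\Omega\setminus E)^{1/2}\cap\partial\Omega.$$
Given two such sets $E,F$, consider the partition of $\Omega$ into four phases that they generate. By the structure theorem, almost every point of $J_E\cap J_F$ lies on an interface between two of these phases, exactly one of which is contained in $E$, and exactly one in $F$. Lemma 2.4 gives $\kappa_E=\kappa_F$ almost everywhere on $J_E\cap J_F$.

The essential supremum $\kappa$ of the family $(\kappa_E)$ thus agrees with $\kappa_E$ almost everywhere on $J_E$, for every $E$. Since $\Gamma_{ij}\cap\partial\Omega\subset J_{\Omega_i}$, the formula follows. □

6.3. **An example.** The additional term does occur in every dimension $d\ge2$. We use a set of positive area that is removable for $H^1$. Such sets are classical [2, 20], and they serve in [21] to disprove density statements.

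Let $Q=(0,1)^{d-1}$ and $0<\delta<1$. For each $n\ge1$, divide $Q$ into cubes of side $4^{-n}$. In each of them take the concentric open cube occupying the fraction $\delta2^{-n}$ of its measure. The union $G$ of all these open cubes satisfies $\mathcal H^{d-1}(G)\le\delta$. Set
$$\Omega'=Q\times(-1,1),\qquad\Omega=\Omega'\setminus\big((Q\setminus G)\times\{0\}\big).$$
Then $\Omega$ is open and connected, and $\mathcal H^{d-1}(\partial\Omega)<\infty$.

For $w\in H^1(\Omega)$, the difference $J$ of its two traces on $Q\times\{0\}$ belongs to $H^{1/2}(Q)$ and vanishes on $G$. On a cube $C$ of the $n$-th subdivision,
$$\int_CJ^2dx\le\frac1{\mathcal H^{d-1}(G\cap C)}\int_C\!\int_C|J(x)-J(y)|^2dy\,dx\le\frac{d^{d/2}}{\delta2^n}\int_C\!\int_C\frac{|J(x)-J(y)|^2}{|x-y|^d}dy\,dx.$$
Summing over $C$ and letting $n\to\infty$ gives $J=0$. Thus $H^1(\Omega)=H^1(\Omega')$, and the two domains have the same functionals $\mathcal I_\varepsilon$.

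Take $A=I$ and positive tensions, and let phases 1 and 2 fill the upper and lower halves. By Theorem 6.1 on $\Omega'$, the Γ-limit at this partition is $\bar\alpha_{12}/2$. On $\Omega$, however, $\bar{\mathcal I}(u)\le\delta\bar\alpha_{12}/2$.

6.4. **Vanishing surface tensions.** When some tensions vanish, the limit can be finite on mixtures, as the case $\alpha=0$ shows. The limit functional, here as in [9], must then be modified.

Let $C_1,\dots,C_K$ be the classes of the equivalence relation $\bar\alpha_{ij}=0$. Put $\beta_{ab}=\bar\alpha_{ij}$ for $i\in C_a$ and $j\in C_b$. These tensions are positive and satisfy the triangle inequality. Let $\mathcal I_\varepsilon^\beta$ and $\bar{\mathcal I}^\beta$ be the corresponding functionals, both zero if $K=1$. Set $U=(u_{C_1},\dots,u_{C_K})$ and
$$Z=\Big\{\xi\in[0,1]^N:\ \sum_i\xi_i=1,\ \sum_{i,j}\alpha_{ij}\xi_i\xi_j=0\Big\}.$$

**Theorem 6.3.** *Assume (D). For arbitrary nonnegative tensions, $\mathcal I_\varepsilon$ Γ-converges to the functional equal to $\bar{\mathcal I}^\beta(U)$ if $u\in Z$ almost everywhere, and to $+\infty$ otherwise.*

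*Proof.* Let $u^\varepsilon\to u$. The resolvents $L_\varepsilon$ converge strongly to the identity of $L^2(\Omega)$, so $\varepsilon\mathcal I_\varepsilon(u^\varepsilon)\to\sum_{i<j}\alpha_{ij}\langle u_i,u_j\rangle$. Bounded energy therefore forces $u\in Z$ almost everywhere. Also $\mathcal I_\varepsilon(u^\varepsilon)\ge\mathcal I^\beta_\varepsilon(U^\varepsilon)$, and Proposition 4.1 gives the lower bound.

For the upper bound, note that $\alpha_{ij}=0$ whenever $i,j$ belong to the support of some $\xi\in Z$. So $Z$ is the disjoint union of the compact sets $Z_a$ of its elements supported in $C_a$. Suppose that $u\in Z$ almost everywhere and that $U$ is a Caccioppoli partition $(O_a)$. Then $u$ is an $L^1$ limit of maps that are constant, with value in $Z_a$, on the intersection of $O_a$ with each cube of a grid. These maps have the same $U$. Since the upper Γ-limit is lower semicontinuous, we may assume that $u$ is one of them.

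Take as new labels the finitely many values of $u$ and the $N$ vertices of the simplex, with tensions $\alpha'(\xi,\zeta)=\sum_{i,j}\alpha_{ij}\xi_i\zeta_j$. A partition with these labels has the same approximate energy as the element of $\mathcal E_N$ that it defines. The tension between $\xi$ and a vertex in its support is zero, so $\bar\alpha'(\xi,\zeta)\le\beta_{ab}$ for $\xi\in Z_a$ and $\zeta\in Z_b$. By (D), Lemma 9.1 and Proposition 5.1, the upper Γ-limit is at most
$$\frac12\sum_{a<b}\beta_{ab}\sum_{\xi\in Z_a,\ \zeta\in Z_b}\sigma_{\{u=\xi\}}(\Gamma_{\xi\zeta}),$$
where the inner sum runs over labels. By Lemma 2.4 we may replace $\sigma_{\{u=\xi\}}$ by $\sigma_{O_a}$. The sets $\Gamma_{\xi\zeta}$ in the inner sum are disjoint subsets of $O_a^{1/2}\cap O_b^{1/2}$, so the total is at most $\bar{\mathcal I}^\beta(U)$. □

## 7. Volume constraints and minimizers

Prescribed volumes are used in the computations of [9, section 9]. They are compatible with the above limits.

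**Proposition 7.1.** *Let $d\ge2$, and let partitions $u^\varepsilon$ converge to a partition $u$ with $V_i:=|\Omega_i|>0$ for all $i$. Then there are partitions $\tilde u^\varepsilon\to u$ such that $\int_\Omega\tilde u_i^\varepsilon dx=V_i$ for all $i$ and*
$$\limsup_{\varepsilon\to0}\mathcal I_\varepsilon(\tilde u^\varepsilon)\le\limsup_{\varepsilon\to0}\mathcal I_\varepsilon(u^\varepsilon).$$

*Proof.* Choose in $\Omega$ a point of density one of each $\Omega_i$. For small $r$, the coordinate cubes of side $r$ centered at these points are disjoint and contained in $\Omega$. Let $D$ be their union. The numbers $V_i-\int_{\Omega\setminus D}u_i^\varepsilon dx$ add up to $|D|$ and converge to $|\Omega_i\cap D|>0$. For small $\varepsilon$ we can thus cut $D$, by hyperplanes orthogonal to the first axis, into sets $D_1,\dots,D_N$ with these volumes.

Give label $i$ to $D_i$ and keep $u^\varepsilon$ outside $D$. The new partition has the required volumes and is within $2Nr^d$ of $u^\varepsilon$ in $L^1$. In (5.1), the cost of a pair $(x,y)$ can increase only if some $D_i$ contains exactly one of the two points. So the energy increases by at most $\alpha^*\sum_iF_\varepsilon(\chi_{D_i})$.

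Each $D_i$ is a union of at most $N$ boxes with sides at most $r$. Lemma 3.1, with $\varphi=1$ and $z=(1-\operatorname{dist}(\cdot,D_i)/\varepsilon)^+$, gives $F_\varepsilon(\chi_{D_i})\le C(d,N,\Lambda)r^{d-1}$ for $\varepsilon\le r$. It remains to let $r$ tend to zero slowly with $\varepsilon$. □

**Corollary 7.2.** *Assume (D), let the tensions be positive, and let $g_1,\dots,g_N\in L^1(\Omega)$. Then*
$$\min_{u\in\mathcal E_N}\Big\{\mathcal I_\varepsilon(u)+\sum_i\int_\Omega g_iu_i\,dx\Big\}\longrightarrow\min_{u\in\mathcal E_N}\Big\{\bar{\mathcal I}(u)+\sum_i\int_\Omega g_iu_i\,dx\Big\},$$
*and minimizers converge in $L^1$, up to a subsequence, to a minimizer of the limit problem. If $d\ge2$, the same holds under constraints $\int_\Omega u_i\,dx=V_i>0$ with $\sum_iV_i=|\Omega|$.*

*Proof.* For fixed $\varepsilon$, the operator $L_\varepsilon$ maps $L^\infty(\Omega,[0,1])$ into a bounded subset of $H^1(\Omega)\cap L^\infty(\Omega)$. As in Lemma 3.2, such a subset is relatively compact in $L^1(\Omega)$. Hence $\mathcal I_\varepsilon$ is sequentially weakly-$*$ continuous on $\mathcal E_N$, and the approximate problems have minimizers.

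The linear terms are bounded and continuous on $\mathcal E_N$. The conclusion now follows from the compactness in Proposition 4.1, from Theorem 6.1 and, in the constrained case, from Proposition 7.1. □

## 8. Conclusion

For positive tensions, the elliptic approximation is consistent with the relaxed interface energy exactly on the bounded open sets where $H^1$ is dense in $W^{1,1}$. The only obstruction is the boundary part of the perimeter $P_2$. For $N=2$, the single set $B_{12}=\overline\Omega$ forms a complete family whenever $P_2(\Omega_1)<\infty$, so Propositions 4.1 and 5.1 give the Γ-limit $\frac12\alpha_{12}P_2(\Omega_1)$ on every bounded open set. For $N\ge3$, we do not know whether a Γ-limit always exists when (D) fails and $\mathcal H^{d-1}(\partial\Omega)=\infty$.

## 9. Appendix

**Lemma 9.1.** *Condition (D) holds if and only if $P_2(E)=P_1(E)$ for every $E$ with $\chi_E\in BV(\Omega)$.*

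*Proof.* Assume (D). Approximate each term of an optimal sequence for $P_1(E)$ in $W^{1,1}(\Omega)$ by a function of $H^1(\Omega)$, and truncate this function to $[0,1]$. Truncation increases neither the gradient integral nor the $L^1$ distance to $\chi_E$. Hence $P_2(E)\le P_1(E)$, and the reverse inequality is trivial.

Conversely, assume the equality. By Lemma 2.2, whenever $\chi_E\in BV(\Omega)$ the measure $\mu_E$ is concentrated on $\Omega$ and satisfies $\mu_E\le\Lambda|D\chi_E|$. Bounded functions are dense in $W^{1,1}(\Omega)$, so it suffices to approximate a given $w\in W_1$.

Fix $\delta>0$ and a cutoff $\varphi\in C_c^\infty(\Omega)$ with $\int_\Omega(1-\varphi)|\nabla w|\,dx\le\delta$. Let $n\ge1$. By the coarea formula there are levels $t_l\in(\frac{l-1}n,\frac ln)$ such that the sets $E_l=\{w>t_l\}$ have finite perimeter in $\Omega$ and
$$\frac1n\sum_{l=1}^n\int_\Omega(1-\varphi)\,d|D\chi_{E_l}|\le\delta,\qquad\Big|w-\frac1n\sum_{l=1}^n\chi_{E_l}\Big|\le\frac1n.$$
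Averaging optimal sequences for $P_2(E_1),\dots,P_2(E_n)$ and using Lemma 2.1, we obtain $z_k\in W_2$ with
$$\limsup_{k\to\infty}\|z_k-w\|_{L^1}\le\frac{|\Omega|}n,\qquad\limsup_{k\to\infty}\int_\Omega(1-\varphi)|\nabla z_k|\,dx\le\frac\Lambda\lambda\,\delta.$$
Consequently,
$$\limsup_{k\to\infty}\|(1-\varphi)(z_k-w)\|_{W^{1,1}}\le(1+\|\nabla\varphi\|_\infty)\frac{|\Omega|}n+\Big(1+\frac\Lambda\lambda\Big)\delta.$$
Now $(1-\varphi)z_k\in H^1(\Omega)$, and $\varphi w$ is a $W^{1,1}$ limit of functions of $C_c^\infty(\Omega)$. So the right-hand side bounds the $W^{1,1}$ distance from $w$ to $H^1(\Omega)$. Let $n\to\infty$ and then $\delta\to0$. □
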